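\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\F{{\mathfrak f}}
\def\cR{{\mathcal R}}
\def\cF{{\mathcal F}}
\def\eps{\varepsilon}

\begin{document}
\frenchspacing

\title{Stopping a curved membrane by a bounded load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the wave equation on an arbitrary smooth closed Riemannian surface under a pointwise bounded load, applied on an open set that satisfies the geometric control condition. The main result determines the class of states that can be stopped, up to an arbitrarily small loss of derivatives. The class is given by a Carleson-type condition: at frequencies above $\alpha^{-2}$, the waves that occupy an $\alpha^2\times\alpha$ rectangle and run within an angle $\alpha$ of its short side carry energy $O(\alpha^3)$. For states in $H^{1+s}\times H^s$, $s>3/4$, we find the asymptotically exact time needed to stop the motion. A load applied at the boundary behaves differently. In every smooth bounded domain of $\R^d$, $d\geq2$, and for every $0<s<(d-1)/16$, there is an initial velocity of class $C^s$ that no bounded boundary force can stop in any time.
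\end{abstract}

\maketitle

\section{Introduction}

The reachable sets of a linear system with a bounded control answer two questions. Their linear span consists of the states that can be stopped, and their rate of growth gives the time that this takes. For finitely many oscillators the first question is algebraic, and the second is treated by the asymptotic theory of Ref.~\cite{FO16}. For a distributed system the first question is already difficult. The support function of a reachable set is the $L_1$-norm of a free wave, and one has to estimate this norm from below.

Fedorov and Ovseevich~\cite{FO17} answered both questions for a closed string loaded at one point. A state can be stopped exactly when its strain and velocity are bounded. Lokutsievskiy and Ovseevich~\cite{LO} continued this work and asked how far the approach extends. The case of the string rests on the d'Alembert formula, by which a wave is transported without change of shape. On a membrane waves focus and interfere, and boundedness of the strain and velocity is destroyed even by the free motion.

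\subsection{Problem statement}

Let $M$ be a smooth closed connected Riemannian surface, and let $\omega\subset M$ be open. We consider the system
\begin{equation}\label{wave}
\frac{\partial^2f}{\partial t^2}=\Delta f+u,\qquad u(x,t)=0\ \mbox{ for }x\notin\omega,
\end{equation}
where the load $u$ is a real bounded function. A state is a real pair $\F=(f_0,f_1)\in H^1\times L_2$ of displacement and velocity. We assume the \emph{geometric control condition}: there is $T_0$ such that every unit speed geodesic visits $\omega$ at some time in $(0,T_0)$. We address three problems:
\begin{enumerate}
\item Which states can be stopped, that is, brought to zero, by a bounded load?
\item How long does it take to stop a large motion if $|u|\leq1$?
\item Does the answer to (1) persist for a load concentrated on a boundary, the direct counterpart of the point load of Ref.~\cite{FO17}?
\end{enumerate}

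Our main result, Theorem~\ref{main}, concerns problem (1). We define explicit spaces $X^s$, where $s$ counts derivatives, and prove that for every $s>0$ the states that can be stopped include $X^s$ and are included in $X^{-s}$. The description is the same for all metrics and all regions $\omega$ as above. For example, it admits all states in $C^{1+s}\times C^s$, $s>0$, and it shows that the threshold in the scale $H^{1+s}\times H^s$ is $s=3/4$. Above this threshold we solve problem (2) in Theorem~\ref{time}. The answer to problem (3) is negative in every smooth bounded Euclidean domain of dimension at least two. By Theorem~\ref{boundary}, a fixed positive amount of H\"older regularity is lost, however long the control acts.

Bounded controls for distributed systems go back to Ref.~\cite{Ch}. In Ref.~\cite{RS} a star-shaped membrane is stopped by a bounded boundary force from compatible states in $H^6\times H^5$. For controls in $L_2$, problem (1) is solved in Ref.~\cite{BLR}. The linear control operator of that theory preserves regularity~\cite{DL,EZ}, but the wave group on a surface loses half a derivative in the uniform norm~\cite{SSS}. On a flat torus no linear control law avoids this loss (Appendix~I). The local smoothing theorems of Refs.~\cite{GWZ,GLMX} estimate free waves in $L_p$ almost without loss for $2\leq p\leq4$, and such estimates fail for $p>4$. Thus the passage to $p=\infty$ has to be nonlinear, as in the work of Bourgain and Brezis~\cite{BB} on the divergence equation.

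The deep input of our proof is the square function estimate of Guth, Wang, and Zhang~\cite{GWZ}, and our norm is modeled on their wave envelopes. The same phase space geometry underlies the Hardy space of Smith~\cite{Sm}. Repeated truncation is an idea of de Leeuw, Kahane, and Katznelson~\cite{LKK}. Our cutoffs are related to the pruning of wave packets in Ref.~\cite{GMW}, and freezing of coefficients at successive scales is used in Refs.~\cite{BHS,GLMX}.

\subsection{Structure}

Section~\ref{sec:norm} introduces the norm, states the main theorem, and proves the necessity part. In Section~\ref{sec:flat} we construct a bounded control for one frequency band in the plane, and in Section~\ref{sec:curved} we transfer it to a curved membrane. The proof of the main theorem is completed in Section~\ref{sec:stop}. Sections~\ref{sec:time} and~\ref{sec:boundary} deal with problems (2) and (3). Open questions are listed in Section~\ref{sec:conclusion}, and linear control laws are discussed in Appendix~I.

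\section{Natural norm in the phase space}\label{sec:norm}

Put $P=\sqrt{-\Delta}$ and $g=f_1+iPf_0$. The function $g$ determines the state up to a constant displacement, and any $g\in L_2(M)$ with real mean arises in this way. Eq.~\eqref{wave} takes the form $\dot g=iPg+u$. Hence a load $u$ of finite duration brings $g$ to zero if and only if
\begin{equation}\label{R}
\cR u=-g,\qquad\mbox{where }\ \cR u=\int e^{-itP}u(t)\,dt.
\end{equation}

We use the following conventions. The spectrum of a function is the support of its Fourier transform. A function on $\R^2$ has \emph{frequency} $\lambda\geq1$ if its spectrum lies in an annulus $A^{-1}\lambda\leq|\xi|\leq A\lambda$; constants may depend on $A$. We write $X\lesssim Y$ for $X\leq CY$, and $X\lessapprox Y$ if $X\leq C_\eps\lambda^\eps Y$ for every $\eps>0$. A family of functions is \emph{negligible} if all its Schwartz seminorms are $O(\lambda^{-N})$ for every $N$. Finally, $\langle z\rangle=(1+|z|^2)^{1/2}$.

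\subsection{The class of states that can be stopped}

For a parallelepiped $B$ centered at the origin and a function $F$ with values in a Hilbert space, put
\[
\|F\|_B^2=\sup_z\frac1{|B|}\int_{z+B}|F|^2.
\]
If $B'\subset CB$, then $\|F\|_B\lesssim\|F\|_{B'}$. For a unit vector $\nu$ and $0<\alpha\leq1$ let
\[
R_{\nu,\alpha}=\{x\in\R^2:|x\cdot\nu|\leq\alpha^2,\ |x\cdot\nu^\perp|\leq\alpha\}.
\]
Let $\Pi_{\nu,\alpha}$ be the Fourier multiplier $b_0(\alpha^{-1}|\xi/|\xi|-\nu|)$, where $b_0$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $h$ of frequency $\lambda$ we define
\begin{equation}\label{norm}
[h]_\lambda=\sup_{\nu}\ \sup_{\lambda^{-1/2}\leq\alpha\leq1}\|\Pi_{\nu,\alpha}h\|_{R_{\nu,\alpha}}.
\end{equation}
Thus $[h]_\lambda\lesssim1$ means that the waves with directions $\alpha$-close to $\nu$ have energy $O(\alpha^3)$ in each translate of $R_{\nu,\alpha}$.

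Fix a finite atlas of $M$ with a subordinate partition of unity $\varrho_j$. Fix also a nonnegative $\beta\in C_c^\infty(1/2,2)$ such that $\sum_\lambda\beta(r/\lambda)=1$ for $r\geq1$, where $\lambda=1,2,4,\dots$. For $g\in L_2(M)$ put $g_{j,\lambda}=\beta(|D|/\lambda)(\varrho_jg)$ in the $j$th chart, and
\[
[g]_\lambda=\max_j[g_{j,\lambda}]_\lambda,\qquad \|g\|_{X^s}=\|g\|_2+\sup_\lambda\lambda^s[g]_\lambda\quad(s\in\R).
\]
The Banach space $X^s$ consists of the functions for which this norm is finite.

\begin{theorem}\label{main}
Let $M$ be a smooth closed connected Riemannian surface, let $\F$ be a state, and let $g=f_1+iPf_0$.
\begin{enumerate}
\item If $\F$ can be stopped by some bounded load in some time, then $g\in X^{-s}$ for every $s>0$.
\item Suppose that $(\omega,T_0)$ satisfies the geometric control condition, and $g\in X^s$ for some $s>0$. Then $\F$ can be stopped in time $T_0$ by a load in $\omega$ such that
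\[
\|u\|_\infty\leq C_s(\|g\|_{X^s}+\|f_0\|_2).
\]
It can also be stopped in finite time by a load in $\omega$ with $|u|\leq1$.
\end{enumerate}
\end{theorem}

\subsection{Multipliers}

Consider a smooth multiplier $m(\xi)$ whose values are operators between Hilbert spaces, and let $\lambda^{-1/2}\leq\alpha\leq1$. We call $m$ \emph{adapted} to $(\nu,\alpha)$ if it is supported in a sector $|\xi|\sim\lambda$, $|\xi/|\xi|-\nu|\lesssim\alpha$, and its derivatives of orders $0,1,2$ along the vectors $\alpha^{-2}\nu$ and $\alpha^{-1}\nu^\perp$ are $O(1)$.

\begin{lemma}\label{mult}
If $m$ is adapted to $(\nu,\alpha)$ and $R=R_{\nu,\alpha}$, then $\|m(D)F\|_R\lesssim\|F\|_R$. For a scalar function $h$ of frequency $\lambda$ we also have $\|m(D)h\|_R\lesssim[h]_\lambda$.
\end{lemma}

\begin{proof}
After a linear change of variables $R$ is a unit square, and $m$ is bounded in $C^2$. Multiplication by $m^*$ is bounded in $H^2$, so multiplication by $m$ is bounded in $H^{-2}$. Hence $m(D)$ is bounded in each of the norms $\|\langle x-x_0\rangle^{-2}F\|_2$. Their supremum over $x_0$ is equivalent to $\|F\|_R$.

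For the second claim, split $m$ into $O(1)$ adapted pieces $m'$ such that $m'(D)=m'(D)\Pi_{\nu',\alpha}$ with $|\nu'-\nu|\lesssim\alpha$. The rectangles $R_{\nu',\alpha}$ are comparable to $R$.
\end{proof}

In the coordinates $\xi=\lambda(y_1\nu+\alpha y_2\nu^\perp)$ the two derivations above are $(\lambda\alpha^2)^{-1}\partial/\partial y_i$. On the sector, the function $|\xi|-\xi\cdot\nu$ is $\lambda\alpha^2$ times a uniformly smooth function of $y$. The angle from $\nu$ to $\xi$ is locally $\alpha$ times such a function. Since $\lambda^{1/2}\alpha\leq\lambda\alpha^2$, an adapted multiplier stays adapted when it is multiplied by
\begin{equation}\label{phase}
\langle t\rangle^{-2}e^{it(|\xi|-\xi\cdot\nu)},
\end{equation}
or by a row or a column of boundedly overlapping smooth angular cutoffs of aperture $\sim\lambda^{-1/2}$.

Lemma~\ref{mult}, the Bernstein inequality, and the bound $|R_{\nu,\alpha}|\geq\lambda^{-3/2}$ give
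\begin{equation}\label{easy}
\|h\|_{[-1,1]^2}\lesssim[h]_\lambda\lesssim\|h\|_\infty\lesssim\lambda[h]_\lambda,\qquad [h]_\lambda\lesssim\lambda^{3/4}\|h\|_2.
\end{equation}
Therefore $C^s\subset X^s$ and $H^{s+3/4}\subset X^s$ for $s>0$. The last bound in Eq.~\eqref{easy} is attained by $e^{i\lambda x\cdot\nu}$ times a bump function adapted to $R_{\nu,\lambda^{-1/2}}$. By the closed graph theorem, $H^s\not\subset X^{s'}$ if $s\geq0$ and $s'>s-3/4$. So Theorem~\ref{main} has the following consequence.

\begin{corollary}\label{scales}
Under the geometric control condition, a bounded load can stop every state in $C^{1+s}\times C^s$, $s>0$, and every state in $H^{1+s}\times H^s$, $s>3/4$. If $0\leq s<3/4$, then some states in $H^{1+s}\times H^s$ cannot be stopped by any bounded load.
\end{corollary}

\subsection{Necessity}

The next estimate uses the angular decomposition of Ref.~\cite{SSS}.

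\begin{lemma}\label{fio}
Let $1\leq B\leq\lambda$, and
\[
\cF w(x)=\int e^{i(S(x,\xi)+\phi(\xi))}a(x,\xi/\lambda)\hat w(\xi)\,d\xi,
\]
where $S$ and $\phi$ are real and homogeneous of degree one in $\xi$, and $a$ is supported in a fixed compact subset of $\R^2\times(\R^2\setminus0)$. Suppose that on a fixed neighborhood of this set $|\det S_{x\xi}|\gtrsim1$, and each derivative of $a$, $S$, and $\phi/B$ is $O(1)$. Then for any fixed $\tilde\beta\in C_c^\infty(0,\infty)$
\[
[\tilde\beta(|D|/\lambda)\cF w]_\lambda\lessapprox B\|w\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $\|w\|_\infty=1$. The operator $\cF$ is bounded in $L_2$, and its kernel is negligible for $|y|\geq CB$. So we may assume that $w$ is supported in $|y|\leq CB$. Fix $x_0,\nu,\alpha$ and $\delta>0$, and put $\gamma=\lambda^\delta\alpha$, $\Pi=\Pi_{\nu,\alpha}\tilde\beta(|D|/\lambda)$. It suffices to prove that
\begin{equation}\label{fio1}
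\|\Pi\cF w\|_{L_2(x_0+R_{\nu,\alpha})}\lesssim B\gamma^{3/2}.
\end{equation}
This is clear if $\gamma\gtrsim1$, so let $\gamma$ be small. The kernel of $\Pi$ is negligible outside $R_{\nu,\gamma}$. Thus only the values on $R'=x_0+2R_{\nu,\gamma}$ of the function to which $\Pi$ is applied matter.

The polar angle of $S_x(x_0,\xi)$ has derivative of size $\sim1$ with respect to the polar angle of $\xi$. Consider the $O(1)$ sectors of aperture $C\gamma$ around the unit vectors $\xi_0$ for which $S_x(x_0,\xi_0)$ has direction $\nu$. If $\xi$ lies outside these sectors and $|x-x_0|\leq10\gamma$, then $S_x(x,\xi)$ is at distance $\gtrsim\lambda\gamma$ from the support of the multiplier $\Pi$. Cut off smoothly to this disc and integrate by parts in $x$. Each integration gains the factor $\lambda\gamma^2\geq\lambda^{2\delta}$, so these $\xi$ contribute negligibly. We may therefore replace $\cF$ by $\cF Q$, where $Q$ is a smooth angular cutoff to one of the sectors.

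Put $\Phi=S+\phi$ and $y_*=\Phi_\xi(x_0,\xi_0)$. For $x\in R'$ the vector $\Phi_\xi(x,\xi_0)-y_*$ is $O(\gamma)$. By the Euler identity, its component along $\xi_0$ equals $S(x,\xi_0)-S(x_0,\xi_0)=O(\gamma^2)$. By homogeneity and the Taylor formula, $\Phi(x,\xi)-y_*\cdot\xi$ is thus $B\lambda\gamma^2$ times a uniformly smooth function of $\eta$, where $\xi=\lambda(\eta_1\xi_0+\gamma\eta_2\xi_0^\perp)$. Integration by parts in $\eta$ shows that for $x\in R'$ the kernel of $\cF Q$ is negligible unless $y\in E=y_*+CBR_{\xi_0,\gamma}$. So we may replace $w$ by $1_Ew$. Since $|E|\lesssim B^2\gamma^3$, the $L_2$-bound gives Eq.~\eqref{fio1}.
\end{proof}

Let $Q$ be a classical pseudodifferential operator of order $m$ on $M$. Then $e^{it'P}Qe^{-itP}$ is a Fourier integral operator of order $m$ associated with a canonical diffeomorphism. Microlocally, and in suitable coordinates $y$, it has a phase $S(x,\xi)-y\cdot\xi$ with $\det S_{x\xi}\neq0$; see Ref.~\cite[Section~25.3]{Ho}. After the cutoff $\beta(|D|/\lambda)$ is applied, only $|\xi|\sim\lambda$ contribute. The norm $\|w\|_\infty$ does not depend on the coordinates, so Lemma~\ref{fio} gives
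\begin{equation}\label{global}
[e^{it'P}Qe^{-itP}w]_\lambda\lessapprox\lambda^m\|w\|_\infty,
\end{equation}
uniformly for bounded $t,t'$. Together with Eq.~\eqref{R}, this proves part (1) of Theorem~\ref{main}.

\section{Bounded control of a flat membrane}\label{sec:flat}

In the plane, the free wave $v=e^{it|D|}h$, $0\leq t\leq1$, is itself a load that produces $h$. It has high peaks. If we simply remove them, the error is small in $L_2$, but it may be large in the norm~\eqref{norm}. We therefore proceed in two steps. We first switch off the waves where too many of them meet, and only then remove the peaks that remain.

\subsection{The free wave}

Let $\lambda=4^J$ be large, and put $\sigma=\lambda^{-1/2}$. Divide the unit circle into dyadic arcs $\tau$ of length $2\pi|\tau|$, where $|\tau|=1,\frac12,\dots,\sigma$. The midpoint of $\tau$ is $\nu_\tau$, and the letter $\theta$ is reserved for the smallest arcs. Let $p_\theta(\xi)$ be a standard smooth angular partition of unity subordinate to the doubled arcs $\theta$.

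We write $z=(x,t)$ for a point of space-time and $(\xi,\mu)$ for its frequency. A unit vector $\nu$ defines the frequency coordinates
\[
a=\xi\cdot\nu,\qquad b=\xi\cdot\nu^\perp,\qquad c=\mu-\xi\cdot\nu,
\]
which are dual to $x\cdot\nu+t$, $x\cdot\nu^\perp$, and $t$. If $\nu'$ is obtained from $\nu$ by rotation through an angle $\phi$, then
\begin{equation}\label{frame}
\begin{gathered}
a=a'\cos\phi-b'\sin\phi,\qquad b=a'\sin\phi+b'\cos\phi,\\
c=c'+a'(1-\cos\phi)+b'\sin\phi.
\end{gathered}
\end{equation}
Define the envelope $U_{\nu,\alpha}=\{(x,t):x+t\nu\in R_{\nu,\alpha},\ |t|\leq1\}$.

Fix a real Schwartz function $\psi(t)$ with spectrum in $[-1,1]$ and $\psi\geq1$ on $[0,1]$. Let $h\in L_2(\R^2)$ have frequency $\lambda$, and suppose that $[h]_\lambda=1$. Put
\[
v_\theta=\psi(t)e^{it|D|}p_\theta(D)h,\quad v=\sum_\theta v_\theta,\quad e_\tau=\sum_{\theta\subset\tau}|v_\theta|^2,\quad e=\sum_\theta|v_\theta|^2.
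\]
In the coordinates of $\nu_\theta$, the spectrum of $v_\theta$ satisfies $a\sim\lambda$, $|b|\lesssim\lambda\sigma$, $|c|\lesssim1$. Lemma~\ref{mult} and Eq.~\eqref{phase} give, uniformly in $t$,
\begin{equation}\label{column}
\big\|\big(v_\theta(t)\big)_{|\nu_\theta-\nu|\lesssim\alpha}\big\|_{R_{\nu,\alpha}}\lesssim1.
\end{equation}

For a fixed $\tilde\beta\in C_c^\infty(0,\infty)$ put
\[
\cR_0F=\tilde\beta(|D|/\lambda)\int_0^1\psi(t)^{-1}e^{-it|D|}F(t)\,dt.
\]
Then $\cR_0v=\tilde\beta(|D|/\lambda)h$, and
\begin{equation}\label{R0}
\|\cR_0F\|_2\lesssim\|F\|_2,\qquad[\cR_0F]_\lambda\lesssim\sup_{\nu,\ \sigma\leq\alpha\leq1}\|F\|_{U_{\nu,\alpha}}.
\end{equation}
The second bound is Lemma~\ref{mult} applied to $F(x-t\nu,t)$, regarded as a function of $x$ with values in $L_2(0,1)$.

We use two results of Guth, Wang, and Zhang~\cite[Theorem~1.1 and Lemma~1.4]{GWZ}, rescaled to frequency $\lambda$. First, suppose that arbitrary functions $F_\tau$ on $\R^3$, $|\tau|=\alpha$, have spectra in the sectors
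\[
|\xi|\sim\lambda,\qquad\dist(\xi/|\xi|,\tau)\lesssim\alpha,\qquad|\mu-|\xi||\lesssim\lambda\alpha^2.
\]
Then
\begin{equation}\label{sq}
\Big\|\sum F_\tau\Big\|_4\lessapprox\Big\|\Big(\sum|F_\tau|^2\Big)^{1/2}\Big\|_4.
\end{equation}
Second,
\[
\int e^2\lessapprox\sum_\tau\sum_U\frac1{|U|}\Big(\int_Ue_\tau\Big)^2,
\]
where $\tau$ runs over all dyadic arcs, and $U$ runs over a tiling of $\R^3$ by translates of $U_{\nu_\tau,|\tau|}$. By Eq.~\eqref{column} we have $\int_Ue_\tau\lesssim|U|$. Therefore
\begin{equation}\label{kakeya}
\|e\|_2^2\lessapprox\sum_\tau\|e_\tau\|_1\lessapprox\|h\|_2^2.
\end{equation}

\subsection{Switching off the waves}

Introduce the linear maps
\[
Y_{\nu,\alpha}z=\Big(\frac{x\cdot\nu+t}{\sigma\alpha},\ \frac{x\cdot\nu^\perp}\sigma,\ \frac{\alpha t}\sigma\Big),\qquad Y_\tau=Y_{\nu_\tau,|\tau|}.
\]
By Eq.~\eqref{frame} and duality, $|Y_{\nu,\alpha}z|\sim|Y_{\nu',\alpha}z|$ if $|\nu-\nu'|\lesssim\alpha$. Let $\bar e_\tau$ be the convolution of $e_\tau$ with the probability density proportional to $\langle Y_\tau z\rangle^{-4}$. Then
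\begin{equation}\label{slow}
\bar e_\tau(z+z')\lesssim\langle Y_\tau z'\rangle^4\,\bar e_\tau(z).
\end{equation}
Take a nonzero Schwartz function $k\geq0$ with spectrum in the unit ball, and let $k_\tau$ be the probability density proportional to $k(J^{-2}Y_\tau z)$. For a threshold $K\geq1$ put
\[
\chi_\tau=1_{\{\bar e_\tau\leq K^2\}}*k_\tau.
\]
Since $\int k_\tau\langle Y_\tau z\rangle^4dz\lesssim J^8$, Eq.~\eqref{slow} implies
\begin{equation}\label{chi}
0\leq\chi_\tau\leq1,\qquad\chi_\tau\bar e_\tau\lessapprox K^2,\qquad1-\chi_\tau\lessapprox K^{-2}\bar e_\tau.
\end{equation}
For $\theta\subset\tau$ define
\[
V_{\tau,\theta}=v_\theta\prod_{\theta\subseteq\tau'\subseteq\tau}\chi_{\tau'},\qquad V_\tau=\sum_{\theta\subset\tau}V_{\tau,\theta}.
\]
When $\tau$ is the whole circle, we write $V$ for $V_\tau$ and $\tilde v_\theta$ for $V_{\tau,\theta}$.

In the coordinates of $\nu_\theta$, the spectrum of each factor $\chi_{\tau'}$ satisfies $|a|\lesssim J^{-2}\lambda$, $|b|\lesssim J^{-2}\lambda\sigma$, $|c|\lesssim J^{-2}\lambda\sigma|\tau'|$. There are at most $J+1$ factors. Hence the spectrum of $V_{\tau,\theta}$ satisfies
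\begin{equation}\label{spec}
a\sim\lambda,\qquad|b|\lesssim\lambda\sigma,\qquad|c|\lesssim\lambda\sigma|\tau|.
\end{equation}
In particular, the cutoffs change the direction of a wave by $O(\sigma)$ only.

\begin{lemma}\label{cut}
Uniformly in $K$, we have:
\begin{enumerate}
\item[(a)] $\|v-V\|_2\lessapprox K^{-1}\|h\|_2$;
\item[(b)] $[\cR_0(v-V)]_\lambda\lesssim1$;
\item[(c)] $\|V\|_4^4\lessapprox\|h\|_2^2$;
\item[(d)] $\|V\|_{U_{\nu,\alpha}}\lessapprox K$ for all $\nu$ and $\sigma\leq\alpha\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The spectra of the functions $v_\theta-\tilde v_\theta$ have bounded overlap. By Eqs.~\eqref{chi} and~\eqref{kakeya},
\[
\|v-V\|_2^2\lesssim\sum_\tau\int(1-\chi_\tau)e_\tau\lessapprox K^{-2}\sum_\tau\|e_\tau\|_2^2\leq K^{-2}(J+1)\|e\|_2^2\lessapprox K^{-2}\|h\|_2^2.
\]

(b) Fix $\nu$, $\alpha$, and $t\in[0,1]$. Only the arcs with $|\nu_\theta-\nu|\lesssim\alpha$ contribute to $\Pi_{\nu,\alpha}(v-V)$. By Eq.~\eqref{spec}, $v_\theta-\tilde v_\theta$ is unchanged by a suitable angular cutoff $\tilde p_\theta(D)$ of aperture $\sim\sigma$. Apply Lemma~\ref{mult} with the row of multipliers
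\[
\Pi_{\nu,\alpha}\,\tilde\beta(|D|/\lambda)\,e^{-it(|D|-\nu\cdot D)}\,\tilde p_\theta(D)
\]
to the column $(v_\theta-\tilde v_\theta)$. Since $|v_\theta-\tilde v_\theta|\leq|v_\theta|$, the claim follows from Eq.~\eqref{column} by integration in $t$.

(c) Put $G_\alpha=(\sum_{|\tau|=\alpha}|V_\tau|^2)^{1/2}$. We claim that
\begin{equation}\label{step}
\|G_\alpha\|_4\lessapprox\|G_{\alpha'}\|_4\quad\mbox{if }\ \sqrt{\sigma\alpha}\leq\alpha'\leq\alpha.
\end{equation}
For any signs $\epsilon_\tau$ we have
\[
\sum_{|\tau|=\alpha}\epsilon_\tau V_\tau=\sum_{|\tau'|=\alpha'}F_{\tau'},\qquad F_{\tau'}=\epsilon_\tau\sum_{\theta\subset\tau'}V_{\tau,\theta}\quad(\tau'\subset\tau).
\]
The function $F_{\tau'}$ is $\pm V_{\tau'}$ times a product of cutoffs, so $|F_{\tau'}|\leq|V_{\tau'}|$. By Eq.~\eqref{spec}, its spectrum satisfies $|\mu-|\xi||\lesssim\lambda\sigma\alpha\leq\lambda\alpha'^2$. So Eq.~\eqref{sq} applies at the scale $\alpha'$. Averaging its fourth power over the signs gives Eq.~\eqref{step}.

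Thus we can pass from $\alpha=2^l\sigma$ to $\alpha'=2^{\lceil l/2\rceil}\sigma$. Starting from $G_1=|V|$, after $n$ steps we reach $l\leq2^{-n}J+1$. There we use the Cauchy inequality $G_\alpha\leq2^{l/2}e^{1/2}$. The fixed number $n$ is arbitrary, so $\|V\|_4^4\lessapprox\|e\|_2^2$, and Eq.~\eqref{kakeya} applies.

(d) Fix $\nu$. On a plane $x\cdot\nu+t={\rm const}$ we use the coordinates $x\cdot\nu^\perp$ and $t$. By the Fubini theorem, it suffices to show that the mean of $|V|^2$ is $\lessapprox K^2$ on every translate of the strip $|x\cdot\nu^\perp|\leq\sigma$, $|t|\leq1$ in every such plane.

Take the maximal dyadic arcs with $\dist(\nu,\tau)\geq C_0|\tau|$, where $C_0$ is a large constant. There are $O(J)$ of them, they satisfy $\dist(\nu,\tau)\sim|\tau|$, and they leave $O(1)$ arcs $\theta$ uncovered. Together with these $\theta$ they partition the circle, and $|V|\leq\sum|V_\tau|$ over the partition. So we can treat each arc separately.

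For an uncovered $\theta$, the function $e_\theta$ has bounded spectrum in the coordinates $Y_\theta$. Hence $e_\theta\lesssim\bar e_\theta$, and $|V_\theta|^2\lessapprox K^2$ everywhere by Eq.~\eqref{chi}.

Now let $\tau$ be one of the maximal arcs, and put $\alpha=|\tau|$. Fix a point $z_0$, and use the coordinates $Y=Y_{\nu,\alpha}(z-z_0)$. The plane through $z_0$ is $Y_1=0$. Let $\Phi(Y_2,Y_3)$ be a Schwartz function with spectrum in the unit disc and $|\Phi|\geq1$ on $[-1,1]^2$. For $\theta\subset\tau$ let $\phi\in[-\pi,\pi]$ be the angle from $\nu$ to $\nu_\theta$. By Eqs.~\eqref{frame} and~\eqref{spec}, the restriction of $\Phi V_{\tau,\theta}$ to the plane has its spectrum in the set of pairs
\[
b=a'\sin\phi+O(\lambda\sigma),\qquad c=a'(1-\cos\phi)+O(\lambda\sigma|\phi|),\qquad a'\sim\lambda.
\]
The constants here do not depend on $C_0$. Since $|\phi|\geq C_0\sigma$, we obtain
\[
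|(b,c)|\gtrsim\lambda|\phi|,\qquad|c\cos(\phi/2)-b\sin(\phi/2)|\lesssim\lambda\sigma|\phi|.
\]
Thus $(b,c)$ determines $\nu_\theta$ up to $O(\sigma)$, and these spectra have bounded overlap. By the Plancherel theorem and Eqs.~\eqref{slow} and~\eqref{chi},
\begin{equation}\label{plane}
\int_{Y_1=0}|\Phi V_\tau|^2\lesssim\int_{Y_1=0}|\Phi|^2\chi_\tau e_\tau\lessapprox\frac{K^2}{\bar e_\tau(z_0)}\int_{Y_1=0}\langle Y\rangle^{-4}e_\tau,
\end{equation}
where the measure is $dY_2\,dY_3$. (If $\bar e_\tau(z_0)=0$, then $V_\tau=0$.)

It remains to bound the last integral by $C\bar e_\tau(z_0)$. The ray direction $(\sigma/\alpha)(-\nu_\theta,1)$ has $Y$-coordinates
\[
\ell=\big(\alpha^{-2}(1-\cos\phi),\ -\alpha^{-1}\sin\phi,\ 1\big).
\]
This vector is bounded, and its first coordinate is $\sim1$. Along lines parallel to $\ell$ the function $e_\theta$ has bounded spectrum, so
\[
e_\theta(Y)\lesssim\int e_\theta(Y+r\ell)\langle r\rangle^{-4}dr.
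\]
The linear map $(Y_2,Y_3,r)\mapsto(0,Y_2,Y_3)+r\ell$ and its inverse are bounded. Therefore
\[
\int_{Y_1=0}\langle Y\rangle^{-4}e_\theta\lesssim\int_{\R^3}\langle Y\rangle^{-4}e_\theta\,dY.
\]
The sum of the right-hand sides over $\theta\subset\tau$ is $\sim\bar e_\tau(z_0)$. By Eq.~\eqref{plane}, the mean of $|V_\tau|^2$ is $\lessapprox K^2$ on each translate of the rectangle $|x\cdot\nu^\perp|\leq\sigma$, $|t|\leq\sigma/\alpha$. Such rectangles tile the strip.
\end{proof}

\subsection{Truncation and iteration}

We can now construct the control.

\begin{theorem}\label{flat}
Let $0<\eta<1$, and let $h\in L_2(\R^2)$ have frequency $\lambda$. There is a complex function $w$ on $\R^2\times[0,1]$, of frequency $\lambda$ in $x$, such that
\[
h=\int_0^1e^{-it|D|}w(t)\,dt,\qquad\|w\|_\infty\leq C_\eta\lambda^{2\eta}\|h\|_2^\eta\,[h]_\lambda^{1-\eta}.
\]
\end{theorem}

\begin{proof}
For bounded $\lambda$ take $w=e^{it|D|}h$ and use Eq.~\eqref{easy}. So let $\lambda$ be large. Decreasing it by a factor less than $4$, we may assume that $\lambda=4^J$. Choose $\beta_1,\tilde\beta\in C_c^\infty(0,\infty)$ such that $\tilde\beta\beta_1=\beta_1$ and the operator $Q=\beta_1(|D|/\lambda)$ fixes $h$. Let $E$ be the space of $L_2$-functions with spectrum in the support of $\tilde\beta(|\xi|/\lambda)$. For $h'\in E$ put
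\[
N(h')=\|h'\|_2^\eta\,[h']_\lambda^{1-\eta}.
\]
By Eq.~\eqref{easy}, $[h']_\lambda\lesssim\lambda^\eta N(h')$.

Take $h'\in E$ with $[h']_\lambda=1$, and form the corresponding $v$ and $V$ with $K=\lambda^{\eta^2/2}$. Put $L=\lambda^\eta$ and
\[
W=V1_{\{|V|\leq L\}},\qquad h_1=\cR_0(v-V),\qquad h_2=\cR_0(V-W).
\]
We have $|V-W|\leq\min(|V|,|V|^2/L)$. Lemma~\ref{cut} and Eq.~\eqref{R0} give
\[
\|h_1\|_2\lessapprox K^{-1}\|h'\|_2,\quad[h_1]_\lambda\lesssim1,\qquad\|h_2\|_2\lessapprox L^{-1}\|h'\|_2,\quad[h_2]_\lambda\lessapprox K.
\]
Hence $N(h_1)\lessapprox K^{-\eta}N(h')$ and $N(h_2)\lessapprox KL^{-\eta}N(h')$. Both factors are negative powers of $\lambda$. By homogeneity, for large $\lambda$ every $h'\in E$ has a decomposition
\[
Qh'=Q\cR_0W+Qh_1+Qh_2,
\]
where $h_i\in E$, $N(h_i)\leq\frac14N(h')$, and $\|W\|_\infty\lesssim\lambda^{2\eta}N(h')$.

Apply this decomposition to $h$, then to $h_1$ and $h_2$, and so on. After $n$ rounds the values of $N$ on the remainders add up to at most $2^{-n}N(h)$. By Eq.~\eqref{easy}, the total remainder tends to zero uniformly. The series of all the functions $W$ converges uniformly, and its sum $W_*$ is $O(\lambda^{2\eta}N(h))$. It remains to put $w=\psi^{-1}QW_*$.
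\end{proof}

\noindent{\bf Remark.} An invertible linear change of variables takes $R_{\nu,\alpha}$ to a set comparable to $R_{\nu',\alpha}$, where $\nu'$ is the direction of the transformed covector. At frequency $\lambda$ it takes $\Pi_{\nu,\alpha}$ to a multiplier adapted to $(\nu',\alpha)$. By Lemma~\ref{mult}, the norm~\eqref{norm} is replaced by an equivalent one. Thus Theorem~\ref{flat} holds uniformly over any compact set of constant metrics.

\section{Passage to a curved membrane}\label{sec:curved}

During a time $r$, the rays of a curved metric deviate from those of a frozen metric by $O(r^2)$. This may be much more than the wavelength, so the flat control cannot be used as it stands. However, the two propagators differ by an operator to which Lemma~\ref{fio} applies at the scale $r^2$. This allows us to pass from the scale $r$ to the scale $r^2$, and then to repeat.

We work in one chart. For $h$ of frequency $\lambda$ and $\lambda^{-1}\leq r\leq1$ put $[h]_{\lambda,r}=[h(r\,\cdot)]_{\lambda r}$. The definition and Eq.~\eqref{easy} give
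\begin{equation}\label{ends}
[h]_{\lambda,r}\leq r^{-1}[h]_\lambda,\qquad\|h\|_\infty\lesssim\lambda r\,[h]_{\lambda,r}.
\end{equation}
A family of functions is \emph{localized at} a compact subset $Z$ of the chart if it has frequency $\lambda$, is bounded by a power of $\lambda$, and is negligible outside every neighborhood of $Z$. Up to negligible terms it is also a family of functions on $M$. For such families and small $t$ we have the standard parametrix
\begin{equation}\label{lax}
e^{itP}h(x)=\int e^{iS(t,x,\xi)}a(t,x,\xi)\hat h(\xi)\,d\xi+\mbox{negligible}.
\end{equation}
Here $a$ is a symbol of order zero, $S=x\cdot\xi+tp(x,\xi)+O(t^2|\xi|)$ is smooth and homogeneous, and $p(x,\xi)$ is the Riemannian length of $\xi$.

\begin{lemma}\label{descent}
Fix $\eps,\eps'>0$, and let $\lambda^{-(1-\eps)/2}\leq r\leq\lambda^{-\eps'}$. Let $h$ be localized at $Z$ with $[h]_{\lambda,r}\leq1$, and let $Z'$ be a compact neighborhood of $Z$ in the chart. Then there are functions $h_t$, $0\leq t\leq r$, uniformly localized at $Z'$ and piecewise constant in $t$, such that
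\[
h=\frac1r\int_0^re^{-itP}h_t\,dt+\mbox{\rm negligible},\qquad[h_t]_{\lambda,r^2}\lessapprox1.
\]
\end{lemma}

\begin{proof}
Take a Schwartz function $\chi$ with compact spectrum and $\sum_{k\in\Z^2}\chi(x-k)=1$. Put $x_k=rk$ and $\chi_k(x)=\chi(x/r-k)$, and retain only the indices with $x_k\in Z'$. Then $h-\sum\chi_kh$ is negligible.

Put $p_k(\xi)=p(x_k,\xi)$. By Eq.~\eqref{easy} and localization, $\|h(r\,\cdot)\|_2\lesssim r^{-1}$. Apply Theorem~\ref{flat} to $h(r\,\cdot)$ and the metric $p_k$, with $\eta$ arbitrarily small. We get functions $w_k(t)$ of frequency $\lambda$ such that
\[
h=\frac1r\int_0^re^{-itp_k(D)}w_k(t)\,dt,\qquad\|w_k\|_\infty\lessapprox1.
\]
The required identity then holds with
\begin{equation}\label{ht}
h_t=\sum_ke^{itP}e^{-itp_k(D)}\tilde w_k(t),\qquad\tilde w_k(t)=e^{itp_k(D)}\chi_ke^{-itp_k(D)}w_k(t).
\end{equation}

Up to a constant factor,
\[
\tilde w_k=\int\hat\chi(\zeta)e^{i\zeta\cdot(x-x_k)/r}\,m_\zeta(D)w_k\,d\zeta,\qquad m_\zeta(\xi)=e^{it(p_k(\xi+\zeta/r)-p_k(\xi))}.
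\]
Since $t\leq r$ and $r^{-1}\leq\lambda^{1/2}$, the multiplier $m_\zeta(\xi)$ is a uniformly smooth function of $(\zeta,\xi/\lambda)$ for $|\xi|\sim\lambda$. So it and its $\zeta$-derivatives act boundedly on bounded functions of frequency $\lambda$. Integration by parts in $\zeta$ gives, for every $N$,
\[
|\tilde w_k(x,t)|\lessapprox\langle(x-x_k)/r\rangle^{-N}.
\]
Moreover, $\tilde w_k(t)$ has frequency $\lambda$.

By Eq.~\eqref{lax}, the $k$th term of Eq.~\eqref{ht} is obtained from $\tilde w_k$ by an operator with the phase $x\cdot\xi+\varphi_k$, where $\varphi_k=S-x\cdot\xi-tp_k(\xi)$. For $|\xi|=1$,
\begin{equation}\label{phik}
|\partial_\xi^\gamma\varphi_k|\lesssim r(r+|x-x_k|),\qquad|\partial_x^{\gamma'}\partial_\xi^\gamma\varphi_k|\lesssim r.
\end{equation}
Fix $0<\delta<\eps$. By nonstationary phase, the $k$th term is negligible for $|x-x_k|>\lambda^\delta r$. For the same reason it changes negligibly under a smooth cutoff to a sufficiently wide annulus $|\xi|\sim\lambda$. We apply this cutoff, after which $h_t$ is localized at $Z'$.

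We estimate $[h_t]_{\lambda,r^2}$ on the rectangles centered at a point $x_*$. Substitute $x=x_*+r^2x'$. The new frequency is $\lambda r^2\geq\lambda^\eps$, so the kernels of the sector cutoffs are negligible at distances $\geq1$. Thus we may cut off to $|x'|\lesssim1$, and only $O(\lambda^{2\delta})$ terms, those with $|x_k-x_*|\lesssim\lambda^\delta r$, contribute. The rescaled phase of such a term is $S'(x',\xi)+\phi(\xi)$, where
\[
\begin{gathered}
\phi(\xi)=r^{-2}\varphi_k(t,x_*,\xi),\\
S'(x',\xi)=x'\cdot\xi+r^{-2}\big(\varphi_k(t,x_*+r^2x',\xi)-\varphi_k(t,x_*,\xi)\big).
\end{gathered}
\]
By Eq.~\eqref{phik}, $\phi=O(\lambda^\delta)$ and $S'=x'\cdot\xi+O(r)$, together with all derivatives. Lemma~\ref{fio} with $B=\lambda^\delta$ gives $[h_t]_{\lambda,r^2}\lessapprox\lambda^{3\delta}$, and $\delta$ is arbitrary.

Finally, divide $[0,r]$ into $\lceil e^\lambda\rceil$ equal intervals, and replace $h_t$ by its mean on each of them. This preserves the bounds and changes the integral negligibly.
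\end{proof}

Iteration of the lemma gives a control near the singularities of a state.

\begin{theorem}\label{local}
Let $g\in X^s$, $0<s'<\min(s,1)$, and $\delta>0$. Let $O\subset M$ be an open set containing the singular support of $g$. There is a complex function $w\in L_\infty(\R;C^{s'}(M))$, compactly supported in $O\times(-\delta,\delta)$, such that $\cR w-g$ is smooth.
\end{theorem}

\begin{proof}
The family $h=\lambda^sg_{j,\lambda}$ is localized at a compact subset of $O$, and $[h]_\lambda\lesssim1$. Fix $\eps>0$ and $n$, and put $r_i=\lambda^{-(1-\eps)2^{i-n}}$ for $0\leq i\leq n$, so that $r_{i+1}=r_i^2$. Apply Lemma~\ref{descent} at the scales $r_0,\dots,r_{n-1}$, keeping all the compact sets inside $O$. Up to a negligible term, $h$ is the mean of
\[
e^{-i(t_0+\dots+t_{n-1})P}h_{t_0,\dots,t_{n-1}}
\]
over $0\leq t_i\leq r_i$. By Eq.~\eqref{ends}, $\|h_{t_0,\dots,t_{n-1}}\|_\infty\lessapprox\lambda^\eps r_0^{-1}$.

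Replace the variable $t_0$ by $t=\sum t_i$, and integrate in the other variables. We obtain $g_{j,\lambda}=\cR w_{j,\lambda}+\mbox{negligible}$. Here $w_{j,\lambda}(t)$ is localized inside $O$, vanishes unless $0\leq t\leq nr_0$, and satisfies
\[
\|w_{j,\lambda}\|_\infty\lessapprox\lambda^{-s+\eps}r_0^{-2}.
\]
Choose $\eps$ and $n$ so that $\eps+2^{1-n}<s-s'$. Since $w_{j,\lambda}$ has frequency $\lambda$, the series over $\lambda$ converges in $L_\infty(\R;C^{s'})$. Multiply its terms by a fixed cutoff supported in $O$ and in the chart, and sum over $j$ and over all large $\lambda$. The omitted terms and the negligible errors add up to a smooth function.
\end{proof}

\section{Complete stop: proof}\label{sec:stop}

We prove part (2) of Theorem~\ref{main}. We need the following known fact, which follows from exact controllability~\cite{BLR}, the regularity of the optimal $L_2$-controls~\cite{DL,EZ}, and the embedding $H^2\subset L_\infty$. Under the geometric control condition, every state in $H^3\times H^2$ can be stopped in time $T_0$ by a load in $\omega$ with
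\begin{equation}\label{smooth}
\|u\|_\infty\lesssim\|\F\|_{H^3\times H^2}.
\end{equation}

\subsection{Moving the load to the control region}

Let $g\in X^s$. By the geometric control condition and compactness, there are finitely many pseudodifferential operators $Q_l$ of order zero and times $t_l\in(0,T_0)$ with two properties. The operator $\sum Q_l-1$ is smoothing, and the canonical transformation of $e^{it_lP}$ carries the microsupport of $Q_l$ to a set lying over a compact subset of $\omega$. Thus $g_l=e^{it_lP}Q_lg$ has its singular support in $\omega$.

Theorem~\ref{local} with $O=M$ shows that $g=(1+P)^{-s_1}\cR w_0$ modulo smooth functions, where $s_1>0$, and $w_0$ is bounded and compactly supported in time. By Eq.~\eqref{global}, $g_l\in X^{s_1/2}$. We apply Theorem~\ref{local} once more, now to $g_l$ with $O=\omega$ and a small $\delta$, and denote the resulting load by $w_l$. The sum $w(t)=\sum_lw_l(t-t_l)$ is compactly supported in $\omega\times(0,T_0)$. It belongs to $L_\infty(\R;C^{s_2})$ for some $s_2>0$, and $\cR w-g$ is smooth.

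\subsection{Making the load real}

Take $\tilde\beta\in C_c^\infty(0,\infty)$ with $\tilde\beta\beta=\beta$, and put
\[
w'=\sum_{\lambda\geq\lambda_0}\beta(P/\lambda)\,\tilde\beta(D_t/\lambda)\,w.
\]
By the standard kernel bounds for $\beta(P/\lambda)$, the terms are $O(\lambda^{-s_2})$ uniformly, and they are negligible away from the support of $w$. Thus $\|w'\|_\infty\lesssim\lambda_0^{-s_2}$. Away from the support of $w$, the function $w'$ is smooth and rapidly decreasing in $t$.

Let $\Psi$ be a real eigenfunction, $P\Psi=\mu\Psi$. Then $\langle\cR w,\Psi\rangle$ is the Fourier transform of $\langle w(t),\Psi\rangle$ at the point $\mu\geq0$. Hence $\cR w'-\cR w$ is a finite sum of eigenfunctions. Also $\cR\overline{w'}=0$, because $\overline{w'}$ has only negative time frequencies.

Take $\chi\in C_c^\infty(\omega\times(0,T_0))$ with $0\leq\chi\leq1$ and $\chi=1$ near the support of $w$. Put $u=-2\chi\re w'$. Then $\cR u+g$ is smooth, so $u$ brings $\F$ to a smooth state. Equivalently, $\F$ is the sum of a state stopped by $u$ and a smooth state. By Eq.~\eqref{smooth}, $\F$ can be stopped in time $T_0$ by a bounded load.

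This load is unique modulo the closed subspace of loads that take zero to zero. The resulting linear map from states to the quotient of $L_\infty$ has a closed graph. This gives the estimate in the theorem.

\subsection{The constraint $|u|\leq1$}

For large $\lambda_0$ the load $u$ above satisfies $|u|\leq1$. So we may start from a smooth state. Split it into $n$ equal parts, and bring $g$ to zero for the $k$th part during the $k$th interval of length $T_0$. The free motion preserves $\|(1+P)^2g\|_2$, so by Eq.~\eqref{smooth} the load is $O(1/n)$. What remains is a constant displacement. It is stationary, and it is removed in small equal parts in the same way. Theorem~\ref{main} is proved.

\section{The asymptotically exact time}\label{sec:time}

We turn to the stop-moving problem of Ref.~\cite{FO17}. Let ${\mathcal T}(\F)$ be the least time in which a load in $\omega$ with $|u|\leq1$ brings $\F$ to the terminal manifold $\R\times0$. As in Refs.~\cite{FO16,FO17}, we use the limit support function of the rescaled reachable sets and its dual:
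\[
H(\varphi)=\lim_{T\to\infty}\frac1T\int_0^T\!\!\int_\omega|\re e^{itP}\varphi|\,dx\,dt,\qquad\rho(g)=\sup_{H(\varphi)\leq1}\re\langle g,\varphi\rangle.
\]
Here $\varphi$ runs over finite sums of eigenfunctions, so the limit exists by almost periodicity. Since $H(\varphi)\lesssim\|\varphi\|_2$, we have $\rho(g)\gtrsim\|g\|_2$.

\begin{theorem}\label{time}
Assume the geometric control condition. If $\F\in H^{1+s}\times H^s$ and $s>3/4$, then $\rho(g)<\infty$, and
\[
\lim_{q\to+\infty}{\mathcal T}(q\F)/q=\rho(g).
\]
\end{theorem}

\begin{proof}
Let $c_T(g)$ be the least norm $\|u\|_\infty$ of a real load on $\omega\times(0,T)$ with $\cR u=g$. It suffices to show that $Tc_T(g)\to\rho(g)$ as $T\to\infty$. Split $g$ into $\lfloor T/T_0\rfloor$ equal parts, and treat them on consecutive intervals. The free motion preserves $H^s$, so Theorem~\ref{main} gives
\begin{equation}\label{cT}
Tc_T(g)\lesssim\|g\|_{H^s}\qquad(T\geq T_0,\ s>3/4).
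\end{equation}
Pairing $\cR u=g$ with $\varphi$, we get $\rho(g)\leq\liminf Tc_T(g)$. Thus the seminorms $\rho$ and $Tc_T$ are equicontinuous in $H^s$. In proving $\limsup Tc_T(g)\leq\rho(g)$ we may therefore assume that $g=\sum g_k\Psi_k$ is a finite sum. Here $\Psi_k$ is a real orthonormal basis with $P\Psi_k=\mu_k\Psi_k$.

Let $G$ be the closure of the curve $t\mapsto(e^{i\mu_kt})_k$ in the infinite torus, with its normalized Haar measure and coordinates $\gamma_k$. Then $H(\varphi)$ is the norm of $\re\sum\varphi_k\gamma_k\Psi_k$ in $L_1(\omega\times G)$. By the Hahn--Banach theorem there is a real function $u$ on $\omega\times G$ such that
\[
|u|\leq\rho(g),\qquad\int_G\int_\omega u\,\bar\gamma_k\Psi_k=g_k\quad\mbox{for all }k.
\]
Convolve $u$ on $G$ with a member of an approximate identity consisting of nonnegative trigonometric polynomials, and restrict the result to the curve. We get a real finite sum $u'=\sum_\mu u_\mu(x)e^{i\mu t}$ with $|u'|\leq\rho(g)$. Its resonant part $g'=\sum_k\langle u_{\mu_k},\Psi_k\rangle\Psi_k$ involves only the modes of $g$, and it can be made arbitrarily close to $g$.

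For each of the finitely many $\mu$ we have $|\mu-\mu_k|\gtrsim1+\mu_k$ whenever $\mu_k\neq\mu$. Hence
\[
\int_0^Te^{-itP}u'(t)\,dt=Tg'+r_T,\qquad\sup_T\|r_T\|_{H^1}<\infty,
\]
where $g'$ and $r_T$ have real means. By Eq.~\eqref{cT}, $Tc_T(g')\leq\rho(g)+O(1/T)$. We let $T\to\infty$, and then $g'\to g$.
\end{proof}

\section{Load applied at the boundary}\label{sec:boundary}

Let $\Omega\subset\R^d$, $d\geq2$, be a smooth bounded domain. Consider the system
\begin{equation}\label{neumann}
\frac{\partial^2f}{\partial t^2}=\Delta f\ \mbox{ in }\Omega,\qquad\frac{\partial f}{\partial n}=u\ \mbox{ on }\partial\Omega,
\end{equation}
with solutions understood by transposition. For $d=1$, with the force at one end, this is the even closed string of Ref.~\cite{FO17}. Now a ray meets the load at finitely many moments only. We construct a bundle of rays that is spread out initially and is compressed at all of these moments.

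\subsection{An arithmetic bundle of rays}

The construction combines progressions of the kind used in Ref.~\cite{KL} with the digit expansions familiar from the arithmetic Kakeya problem~\cite{KT}.

\begin{lemma}\label{arith}
Let $L_1,\dots,L_n:\R^m\times\R^m\to\R^m$ be linear maps, and let $\eps>0$. For all but finitely many $b\in\R$ there are a sequence $r\to0$ and uniformly bounded finite sets $X_r\subset\R^m\times\R^m$ with the following properties. The points $y+b\eta$, where $(y,\eta)\in X_r$, are $r$-separated, and
\[
|X_r|\gtrsim(r\log(1/r))^{-m},\qquad|L_jX_r|\leq r^{-m(1+\eps)/2}\quad(1\leq j\leq n).
\]
\end{lemma}

\begin{proof}
Let $\Gamma_k\subset\R$ be the additive group generated by the monomials of degree $\leq k$ in the entries of the matrices $L_j$. It is a free abelian group, and its rank $D_k\geq1$ grows at most polynomially. So $D_{k+1}<(1+\eps)D_k$ for some $k$. Let $A$ consist of the elements of $\Gamma_k$ whose coordinates in a fixed basis lie in $\{1,\dots,q\}$. Each row of each $L_j$ maps $A^{2m}$ into a box of side $O(q)$ in $\Gamma_{k+1}$. Fix $q$ so large that each row takes at most $|A|^{1+\eps}$ values on $A^{2m}$.

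For all but finitely many $b$, the map $(a,a')\mapsto a+ba'$ is injective on $A^2$. Put $Q=|A|^2$ and $r=Q^{-N}$. Let $\xi_1,\dots,\xi_N$ be independent random variables, uniform on $[1,2]$. Consider the $Q^N$ sums
\[
(y,\eta)=\sum_{l=1}^N\xi_lQ^{-l}(a_l,a_l')\in\R^2,\qquad a_l,a_l'\in A.
\]
If two sequences of digits first differ at the place $l$, then the corresponding numbers $y+b\eta$ are within $r$ of each other with probability $O(rQ^l)$. There are $O(Q^{2N-l})$ such pairs. So for some choice of the $\xi_l$ there are only $O(NQ^N)$ close pairs. By the Cauchy inequality, the numbers $y+b\eta$ then meet $\gtrsim Q^N/N$ intervals $[kr,(k+1)r)$. Select $\gtrsim Q^N/N$ sums for which these numbers are $r$-separated, and let $X_r$ be the $m$th Cartesian power of the selected set. By linearity, each row of $L_j$ takes at most $|A|^{(1+\eps)N}=r^{-(1+\eps)/2}$ values on $X_r$.
\end{proof}

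\subsection{States that cannot be stopped}

Sending a wave packet along each ray of the bundle, we arrive at the following result.

\begin{theorem}\label{boundary}
Let $\Omega\subset\R^d$, $d\geq2$, be a smooth bounded domain, let $B\subset\Omega$ be a closed ball, and let $0<s<(d-1)/16$. There is $f_1\in C^s$, supported in $B$, such that the state $(0,f_1)$ of system~\eqref{neumann} cannot be brought to zero by any bounded $u$ in any time.
\end{theorem}

\begin{proof}
A force $u$ stops $(0,f_1)$ in time $T$ if and only if
\[
\int_\Omega f_1v(0)=-\int_0^T\!\!\int_{\partial\Omega}uv
\]
for every smooth solution $v$ of the wave equation with zero Neumann data. Suppose that the theorem is false. In the Banach space of $C^s$-functions supported in $B$, consider those that can be stopped in time $k$ with $|u|\leq k$. These sets are convex and symmetric, they are closed by weak-$*$ compactness, and they cover the space. By the Baire theorem there are $T$ and $C$ such that
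\begin{equation}\label{obs}
\Big|\int_\Omega f_1v(0)\Big|\leq C\|f_1\|_{C^s}\|v\|_{L_1(\partial\Omega\times(0,T))}
\end{equation}
for all such $f_1$ and $v$. By linearity, they may be taken complex.

Almost every billiard trajectory has finitely many reflections in any finite time, all of them transversal~\cite[Chapter~6]{CFS}. Fix such a trajectory starting in the interior of $B$. Choose coordinates $(x_1,x')\in\R\times\R^m$, $m=d-1$, in which it starts from the origin along the $x_1$-axis. Let $n$ be the number of its reflections up to the time $T+1$. The nearby rays are $x'=y+x_1\eta$. In local coordinates on $\partial\Omega$, the $j$th reflection point is a smooth function of $(y,\eta)$. Let $L_j$ be its differential at zero.

Apply Lemma~\ref{arith} with a small $b$. For $(y,\eta)\in rX_r$, launch the corresponding ray at time zero from the plane $x_1=b$. Denote the starting points and the unit directions by $x_\iota$ and $\nu_\iota$, and put $\delta=r^2$. The points $x_\iota$ are $\delta$-separated and lie inside $B$.

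The central ray is orthogonal to the starting plane. By the first variation formula for length, the differential of the time of the $j$th reflection therefore factors through $L_j$. The Taylor remainders are $O(r^2)$. Consequently, all the reflection events up to the time $T+\frac12$ lie within $O(\delta)$ of a subset of $\partial\Omega\times\R$ with at most $nr^{-m(1+\eps)/2}$ points.

Put $\lambda=\delta^{-2-\eps}$, and take a nonzero $a\in C_c^\infty(\{|x|<\frac12\})$. Let $v$ be the solution with the data
\[
v(0)=\sum_\iota a\Big(\frac{x-x_\iota}\delta\Big)e^{i\lambda\nu_\iota\cdot x},\qquad\frac{\partial v}{\partial t}(0)=-i\chi|D|v(0),
\]
where $\chi\in C_c^\infty(\Omega)$ equals $1$ near $B$. The summands have disjoint supports, so
\[
\|v(0)\|_2^2\sim|X_r|\delta^d,\qquad\|v(0)\|_{C^s}\lesssim\lambda^s.
\]

We use the parametrix for transversal reflection~\cite[Chapter~IX]{Ta}. Up to a negligible error, it represents the boundary values of $v$ as a sum of at most $n$ Fourier integral operators of order zero applied to $v(0)$. Their canonical relations are the graphs of the maps that take the initial covector of a ray to its covector at a reflection event. Hence the $L_2$-norm of the boundary values on $(0,T)$ is $O(\|v(0)\|_2)$.

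The Fourier transform of the $\iota$th summand is negligible outside $|\xi/\lambda-\nu_\iota|\leq\delta$. Since $\lambda\delta^2$ is a positive power of $\lambda$, nonstationary phase shows that the boundary values are negligible outside an $O(\delta)$-neighborhood of the reflection events. This neighborhood has measure $O(r^{-m(1+\eps)/2}\delta^d)$.

Now take $f_1=\overline{v(0)}$ in Eq.~\eqref{obs}, and use the Cauchy inequality. We obtain
\[
|X_r|\lesssim\lambda^{2s}r^{-m(1+\eps)/2}.
\]
Here $\lambda=r^{-4-2\eps}$. Letting $r\to0$ gives $m(1-\eps)/2\leq2s(4+2\eps)$. Letting $\eps\to0$ gives $s\geq m/16$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a string, the states that can be stopped are those of bounded energy density. For a closed membrane of any shape the same is true up to an arbitrarily small loss of derivatives, provided that the load satisfies the geometric control condition and the density is measured in the phase space, as in Eq.~\eqref{norm}. It matters that the load occupies an open set. Every H\"older continuous initial velocity can be stopped by such a load, whereas a bounded boundary force fails to do this in every smooth bounded plane domain.

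Three questions remain open here. Theorem~\ref{main} does not decide the borderline states, which belong to $X^{-s}$ for every $s>0$ and to no $X^s$ with $s>0$. We do not claim that the exponent $(d-1)/16$ in Theorem~\ref{boundary} is sharp. Finally, our controls are open-loop, and we have not constructed a feedback that attains the time of Theorem~\ref{time}.

\section*{APPENDIX I. Linear control laws}

The loads of Theorem~\ref{main} depend on the state nonlinearly. This is unavoidable already on a flat torus.

\begin{theorem}\label{linear}
Let $M$ be a flat torus, and let $s>0$. Suppose that a bounded linear operator ${\mathcal L}:C^s(M)\to L_\infty(M\times(0,T))$ assigns to each $f_1$ a load that stops $(0,f_1)$. Then $s\geq1/2$.
\end{theorem}

\begin{proof}
Extend ${\mathcal L}$ to complex functions, so that $\cR{\mathcal L}=-1$. Summing over the dual lattice, put
\[
k_{x,t}(y)=\sum_\xi\beta(|\xi|/\lambda)e^{i\xi\cdot(y-x)-it|\xi|}.
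\]
Poisson summation and stationary phase give $\|k_{x,t}\|_{C^s}\lesssim\lambda^{s+3/2}t^{-1/2}$ for $0<t\leq T$. We compute the trace of $\beta(P/\lambda)\cR{\mathcal L}$ in the basis of exponentials:
\[
-\sum_\xi\beta(|\xi|/\lambda)=\frac1{|M|}\int_0^T\!\!\int_M({\mathcal L}k_{x,t})(x,t)\,dx\,dt.
\]
The functions $k_{x,t}$ lie in one finite-dimensional space. For almost every $(x,t)$, the bound $|({\mathcal L}k)(x,t)|\leq\|{\mathcal L}\|\,\|k\|_{C^s}$ holds for all $k$ in this space simultaneously. Hence $\lambda^2\lesssim\lambda^{s+3/2}$ as $\lambda\to\infty$.
\end{proof}

\end{document}
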